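# Approximate Hyperplane Separation for Mean-Payoff Games of Unbounded Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Multidimensional mean-payoff games model the synthesis of controllers under several long-run resource constraints. Chatterjee and Velner showed that these games can be solved in polynomial time when the number of dimensions and the weights are fixed. We extend their theorem to games that have, besides $d$ *hard* dimensions to be satisfied exactly, any number $k$ of *soft* dimensions with binary weights. The task is to find the smallest soft deficit that player 1 can guarantee while winning the hard dimensions. The additive error allowed is $\epsilon$ times the largest norm of a soft weight vector. For games with $m$ edges, our contributions are the following.

(1) For fixed $d$ and $\epsilon$ and unary hard weights, the Euclidean deficit can be approximated in polynomial time. The soft dimensions contribute $O(1/\epsilon^2)$ to the exponent, whatever their number.

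(2) Under the same assumptions, the deficit in the worst dimension can be approximated in quasi-polynomial time, and in polynomial time if $k=O(\log m)$. Both algorithms solve all $d+k$ dimensions exactly if player 2 wins with margin $\epsilon$ wherever he wins.

(3) Under the Exponential Time Hypothesis there is $c>0$ such that, for every sufficiently small fixed $\epsilon$, the first problem cannot be solved in time $O(m^{c/\epsilon^2})$ and the second cannot be solved in time $O(m^{c\log m/\epsilon^2})$. This holds already for $d=0$ and $k=O(m\log m)$. Thus both exponents are optimal up to a constant factor.

## 1 Introduction

This work takes the hyperplane separation technique of Chatterjee and Velner [10] beyond a fixed number of dimensions. We describe the model, review what is known, and then state the results.

**Mean-payoff games with several objectives.** Two players move a token forever along the edges of a finite graph, and the owner of the current vertex chooses the move. Each edge carries a vector of integer weights. Player 1 (she) wins if the lower limit of the average weight is non-negative in every dimension. Otherwise player 2 (he) wins. We write $n$ and $m$ for the numbers of vertices and edges.

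**Hard and soft dimensions.** A specification may have a few requirements that admit no compromise, together with many others, such as one service rate per client, for which a small shortfall is acceptable. We call the former dimensions *hard* and the latter *soft*. The *deficit* of a play is its long-run shortfall in the soft dimensions. It is measured either in the Euclidean norm or in the worst dimension, relative to the largest weight vector in the corresponding norm. A game has *margin* $\gamma$ if, wherever player 1 cannot win all dimensions, she cannot win the hard ones with a deficit below $\gamma$ either.

**Previous results and open questions.** The closest earlier results are as follows.

1. *(One dimension).* Both players have memoryless optimal strategies [15], and the winner is computable in time $O(nmW)$ for weights bounded by $W$ [8]. Strongly polynomial algorithms were found in 2026, starting with work of OpenAI; see Comin [13]. We do not need them here.

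2. *(Fixed dimension).* Chatterjee and Velner [10, Theorem 1] solve games of dimension $d$ in time
$$O\big(n^2\, m\, d\, W\,(dnW)^{d^2+2d+1}\big). \tag{1}$$
Brenguier and Raskin [7] study the corresponding Pareto curves. The variant with finite-memory strategies is also pseudo-polynomial in fixed dimension [18], with running time $(nW)^{O(d^3)}$ [12]. For repeated matrix games, Mannor and Tsitsiklis [21] show that deciding approachability is NP-hard, and they treat an approximate version in fixed dimension.

3. *(Arbitrary dimension).* The problem is coNP-complete, even with weights in $\{-1,0,1\}$ [23]. A reduction from parity games was offered in [10] as an obstacle to fixed parameter tractability, but parity games have since been shown to be fixed parameter tractable [9].

In the bounds of item 2, every dimension is paid for in the exponent. For unbounded dimension we know of no earlier subexponential algorithm, even with constant error. This leaves three questions. (A) Does the theorem of [10] survive the addition of arbitrarily many soft dimensions with arbitrary weights? (B) Does the answer depend on how the deficit is measured? (C) What is the best possible dependence on the tolerance?

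**Our contributions.** We answer these questions, the last two assuming the Exponential Time Hypothesis (ETH).

1. *(Algorithm).* For $d$ hard dimensions with weights at most $W$, and $k$ soft dimensions with binary weights, we compute the exact winning region of the hard objective. We also compute the optimal deficit within $\epsilon$. The number of arithmetic operations is
$$O\big(nm(n+k)\,(dnW)^{d^2+d}\,(16/\epsilon)^{d+3}\,H\big),$$
where $H=m^{16/\epsilon^2}$ for the Euclidean deficit and $H=m^{O(\epsilon^{-2}\log(2+k/\log m))}$ for the worst dimension (Section 2: Theorem 1). Without soft dimensions the bound is at most (1), so the theorem of [10] is a special case. Without hard dimensions, games of constant Euclidean margin are solved exactly in polynomial time, for every dimension and all weights.

2. *(Perturbed weights).* Suppose that the weights of a $k$-dimensional game are at most $W$ in absolute value. Perturb them by independent uniform integers from $[-\Delta,\Delta]$, where $nmk/\delta\le\Delta\le W$. Then an algorithm that is always exact runs, with probability at least $1-\delta$, in a number of operations that is $(nmkW/(\delta\Delta))^{O(k)}$ (Section 2: Corollary 1). The exponent is linear in the dimension, whereas that of (1) is quadratic. For smoothed analyses in one dimension see [5, 20].

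3. *(Matching hardness).* Assume ETH and fix a sufficiently small margin $\gamma$. The exponent $1/\gamma^2$ for Euclidean margins is optimal up to a constant factor. So is the exponent $\gamma^{-2}\log(k/\log m)$ for the worst dimension, when $k/\log m$ tends to infinity at a regular rate and $k=O(m\log m)$ (Section 3: Theorem 2).

**Origin of the techniques.** From [10] we take the reduction to one-dimensional games, the switching between their memoryless strategies, and the iterated removal of losing vertices. Switching of this kind goes back to Blackwell [6], and we use it in its online-learning form [2, 25]. Our two small families of hyperplanes come from known covering arguments, namely mistake bounds [24] and sampling [4, 19]. In particular, Cheng et al. [11] use sampling to optimize Lipschitz functions over the simplex in quasi-polynomial time, and they prove planted-clique hardness for that problem. Lower bounds of a similar form have been studied for free games [1, 16] and for learning with a margin [14]. Our reduction starts from the clause game of [23] and adds an encoding of assignments by hyperplanes. It needs no PCP theorem.

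## 2 Finite-State Games with Hard and Soft Mean-Payoff Objectives

This section contains the algorithm and its consequence for perturbed weights. We begin with the definitions. Logarithms written $\log$ are binary. For a vector $x$ we put $x^+=\max(x,0)$ and $x^-=\max(-x,0)$, coordinatewise.

**Game graphs, plays and strategies.** A *game graph* $G=((V,E),(V_1,V_2))$ is a directed graph with $n$ vertices and $m\ge2$ edges in which every vertex has a successor. The vertices in $V_i$ belong to player $i$. A *play* is an infinite path. A *strategy* of player $i$ selects a successor after each finite path ending in $V_i$. It is *memoryless* if the choice depends only on the last vertex. A vertex $v$ and strategies $\tau,\sigma$ of players 1 and 2 determine a play $\pi(v,\tau,\sigma)$.

A set $U\subseteq V$ is *closed* if each of its player-1 vertices has a successor in $U$ and each of its player-2 vertices has all successors in $U$. A closed set induces a subgame $G[U]$.

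**Mean-payoff objectives.** For $f:E\to\mathbb R^s$, let $\mathrm{Avg}_t(f,\pi)$ be the average of $f$ over the first $t$ edges of $\pi$. For a cycle $C$, let $f(C)$ be the sum of $f$ over $C$. The objective $\mathrm{MP}(f)$ of player 1 asks that $\liminf_t \mathrm{Avg}_t(f,\pi)\ge0$ in every coordinate. We use the following result on one dimension.

**Fact 1** ([15, 8]). *For $f:E\to\mathbb R$, the set $V$ is partitioned into the winning regions of the two players for $\mathrm{MP}(f)$. Player 1 has a memoryless strategy under which all cycles reachable from her region are non-negative. Player 2 has one under which all cycles reachable from his region are negative. If $f$ is integral and $|f|\le B$, the regions are computable in time $O(nmB)$.*

We also use that every finite path decomposes into simple cycles and a path with fewer than $n$ edges.

**Hard and soft weights.** A *game* consists of $G$, hard weights $h:E\to\{-W,\dots,W\}^d$ and soft weights $w:E\to\mathbb Z^k$, where $d\ge0$ and $k,W\ge1$. Fix $p\in\{2,\infty\}$. Let $R=\max(1,\max_e\|w(e)\|_p)$ and $\bar w=w/R$. Define
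$$\Lambda_2=\{\lambda\in\mathbb R^k_{\ge0}:\|\lambda\|_2\le1\},\qquad \Lambda_\infty=\{\lambda\in\mathbb R^k_{\ge0}:\|\lambda\|_1=1\},\qquad \phi_p(x)=\max_{\lambda\in\Lambda_p}(-\lambda\cdot x).$$
Thus $\phi_2(x)=\|x^-\|_2$ and $\phi_\infty(x)=\max_i(-x_i)$. In both cases $\phi_p$ is convex, and $\phi_p(x)\le0$ if and only if $x\ge0$. Moreover $|\lambda\cdot\bar w(e)|\le1$ for all $\lambda\in\Lambda_p$ and $e\in E$. We omit $p$ when it is clear.

**Deficit and margin.** The *deficit* of a play is
$$\mathrm{Def}(\pi)=\limsup_{t\to\infty}\phi(\mathrm{Avg}_t(\bar w,\pi))$$
if $\pi$ satisfies $\mathrm{MP}(h)$, and $+\infty$ otherwise. It lies in $[-1,1]\cup\{+\infty\}$ and does not depend on finite prefixes. It is at most $0$ exactly when $\pi$ satisfies the objective $\mathrm{MP}(h,w)$ in all $d+k$ dimensions. The *optimal deficit* at $v$ is
$$D_p(v)=\inf_\tau\sup_\sigma \mathrm{Def}(\pi(v,\tau,\sigma)).$$
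The game has *$p$-margin* $\gamma>0$ if $D_p(v)\ge\gamma$ at every vertex $v$ from which player 1 does not win $\mathrm{MP}(h,w)$. No slack is required at the vertices where she wins.

### 2.1 Approximate hyperplane separation algorithm

**Approximate separation.** A normal vector $(\alpha,\lambda)$ turns the game into a one-dimensional game with weights $\alpha\cdot h+\lambda\cdot\bar w$. Its winner depends on the signs of possibly exponentially many cycles. To preserve every cycle mean up to $\eta$, however, it suffices to preserve the $m$ edge weights up to $\eta$. We will see that few vectors $\lambda$ are needed for this, even when $k$ is large. The multiplier $\alpha$ is left unnormalized, which is what enforces the hard objective exactly.

**Example.** Take the complete graph with loops on $k\ge3$ player-1 vertices, and let $d=0$. Every edge entering vertex $i$ has weight $k-2$ in dimension $i$ and $-1$ in the others. The coordinates of any average sum to $-1$, so player 1 loses. A vector $\lambda\ge0$ witnesses this only if $(k-1)\max_i\lambda_i<\sum_i\lambda_i$, which forces full support. On the other hand, visiting the vertices in turn shows that the loss is small: $D_\infty=1/(k(k-2))$. The results below imply that a large loss always has a simple witness.

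*Basic lemmas.* The first lemma is the standard regret bound for gradient descent with lazy projection (cf. [25]). We use it twice, so we include the proof. Write $\Pi_K(z)$ for the point of $K$ nearest to $z$. All norms in the lemma are Euclidean.

**Lemma 1.** *Let $K$ be a non-empty compact convex set of vectors of norm at most $\varrho$, and let $\eta>0$. For vectors $x_1,\dots,x_T$ put $\mu_j=\Pi_K(-\eta\sum_{i<j}x_i)$. Then for every $\lambda\in K$,*
$$\sum_{j=1}^T(\mu_j-\lambda)\cdot x_j\le\frac{\varrho^2}{2\eta}+\frac\eta2\sum_{j=1}^T\|x_j\|^2 .$$

*Proof.* Let $\Phi(z)=\max_{\lambda\in K}(\lambda\cdot z-\|\lambda\|^2/2)$. The maximum is attained at $\mu=\Pi_K(z)$. For $\lambda\in K$, convexity gives $\|z-\lambda\|^2\ge\|z-\mu\|^2+\|\lambda-\mu\|^2$, that is,
$$\lambda\cdot z-\|\lambda\|^2/2\le\Phi(z)-\|\lambda-\mu\|^2/2 .$$
Add the inequality $\lambda\cdot y\le\mu\cdot y+\|\lambda-\mu\|^2/2+\|y\|^2/2$ and maximize over $\lambda$. This gives $\Phi(z+y)\le\Phi(z)+\mu\cdot y+\|y\|^2/2$. Apply it successively with $y=-\eta x_j$. Since $\Phi(0)\le0$, we obtain
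$$-\eta\sum_j\lambda\cdot x_j-\frac{\varrho^2}2\le\Phi\Big(-\eta\sum_jx_j\Big)\le-\eta\sum_j\mu_j\cdot x_j+\frac{\eta^2}2\sum_j\|x_j\|^2 .$$
Rearranging proves the lemma. ∎

Call a closed set $U$ *$\theta$-safe* if, for all $\alpha\in\mathbb R^d_{\ge0}$ and $\lambda\in\Lambda$, player 1 wins $\mathrm{MP}(\alpha\cdot h+\lambda\cdot\bar w+\theta)$ from every vertex of $G[U]$. The next lemma extends [10, Lemma 2].

**Lemma 2.** *If $U$ is $\theta$-safe, then player 1 has a strategy that ensures $\mathrm{Def}\le\theta$ from every vertex of $U$.*

*Proof.* Let $u=(h,\bar w)$. In this proof the constants in $O(\cdot)$ depend only on the game and on $\theta$.

Player 1 stays in $U$ and plays in phases $i=1,2,\dots$. Phase $i$ consists of $T=i^4$ blocks of $i^2$ steps each. Let $x_j$ be the average of $u$ over block $j$ of the phase. Define $\mu_j$ from $x_1,\dots,x_{j-1}$ as in Lemma 1, with $K=[0,i]^d\times\Lambda$ and $\eta=1/i$. During block $j$ she follows a memoryless strategy under which all cycles of $G[U]$ are non-negative for $\mu_j\cdot u+\theta$. Such a strategy exists by safety and Fact 1.

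Outside its cycles the block has fewer than $n$ edges, each of weight at least $-O(i)$. Hence $\mu_j\cdot x_j\ge-\theta-O(1/i)$. We may take $\varrho=O(i)$, so the right-hand side in Lemma 1 is $O(i^3)$. Let $(y_i,z_i)$ be the average of $(h,\bar w)$ over phase $i$. Dividing the inequality of Lemma 1 by $T$ gives
$$-\alpha\cdot y_i-\lambda\cdot z_i\le\theta+O(1/i)\qquad\text{for all }(\alpha,\lambda)\in K.$$
Maximizing over $K$ yields $i\,\|y_i^-\|_1+\phi(z_i)\le\theta+O(1/i)$. Since $\phi(z_i)\ge-1$, we conclude that
$$\|y_i^-\|_1=O(1/i)\qquad\text{and}\qquad\phi(z_i)\le\theta+O(1/i).$$

The average over a prefix of the play is a convex combination of the averages over the completed phases and over one unfinished phase. Phase $i$ has length $i^6$. So the coefficient of the unfinished phase tends to $0$, as does the coefficient of each fixed phase. Both $y\mapsto\|y^-\|_1$ and $\phi$ are convex. Therefore the play satisfies $\mathrm{MP}(h)$ and has deficit at most $\theta$. ∎

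*Notations.* From now on $1/\eta$ is an integer that is at least $4$, and $\theta\in[-1,1]$. A set $\mathcal L\subseteq\Lambda$ is an *$\eta$-cover* if for every $\lambda\in\Lambda$ there is $\mu\in\mathcal L$ such that
$$\mu\cdot\bar w(e)\le\lambda\cdot\bar w(e)+\eta\qquad\text{for all }e\in E. \tag{2}$$
The following lemma provides explicit covers.

**Lemma 3.** *The following assertions hold.*

1. *For $p=2$, the vectors $\Pi_{\Lambda}(-\eta\sum_{i=1}^{j}\bar w(e_i))$, where $0\le j<1/\eta^2$ and $e_1,\dots,e_j\in E$, form an $\eta$-cover of size at most $m^{1/\eta^2}$.*
2. *For $p=\infty$, let $\mathcal L_s$ consist of the vectors in $\Lambda$ whose coordinates are multiples of $1/s$. For $s=\lfloor2\eta^{-2}\ln m\rfloor+1$, it is an $\eta$-cover of size $m^{O(\eta^{-2}\log(2+k/\log m))}$. For $s=k/\eta$, it is an $\eta$-cover of size at most $(7/\eta)^{k-1}$.*

*Proof.* (1) Let $T=1/\eta^2$. There are $\sum_{j<T}m^j\le m^T$ edge sequences. Suppose that for some $\lambda$ no listed vector satisfies (2). For $j=1,\dots,T$, let $\mu_j$ be the vector given by $e_1,\dots,e_{j-1}$, and choose $e_j$ with $(\mu_j-\lambda)\cdot\bar w(e_j)>\eta$. Lemma 1 with $\varrho=1$ gives $T\eta<1/(2\eta)+T\eta/2=T\eta$, a contradiction.

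(2) Draw $s$ coordinates independently from the distribution $\lambda$, and let $\mu\in\mathcal L_s$ be their empirical distribution. By Hoeffding's inequality, a given edge violates (2) with probability at most $\exp(-s\eta^2/2)$. For the first value of $s$ this is less than $1/m$, so some $\mu$ satisfies (2). For $s=k/\eta$, round each coordinate of $\lambda$ up or down to a multiple of $1/s$, keeping the sum equal to $1$. Then $\|\mu-\lambda\|_1\le\eta$, which implies (2).

For the sizes, we have $|\mathcal L_s|=\binom{k+s-1}{s}$, and we use $\binom{a+b}{b}\le(3(1+a/b))^b$. In the first case $|\mathcal L_s|\le(3(1+k/s))^s$, where $\log m\le s=O(\eta^{-2}\log m)$. In the second case, for $k\ge2$, we get $|\mathcal L_s|\le(3(1+2/\eta))^{k-1}\le(7/\eta)^{k-1}$. For $k=1$ the size is $1$. ∎

It remains to restrict the hard multipliers to a finite set. Let $Q=(dnW)^d$ and
$$\mathcal A=\Big\{\frac{\eta}{dW}\,j\ :\ j\in\{0,1,\dots,3Q/\eta\}^d\Big\}.$$
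For $d=0$, let $Q=1$ and let $\mathcal A$ contain only the empty vector. In all cases $|\mathcal A|\le(4Q/\eta)^d$. Fix an $\eta$-cover $\mathcal L$. For $\beta\in\mathcal A$ and $\mu\in\mathcal L$ define the integer weights
$$c_{\beta,\mu}(e)=\big\lceil(\beta\cdot h(e)+\mu\cdot\bar w(e)+\theta)/\eta\big\rceil .$$
They are at most $5Q/\eta$ in absolute value.

**Lemma 4.** *If a closed set $U$ is not $(\theta+3\eta)$-safe, then for some $\beta\in\mathcal A$ and $\mu\in\mathcal L$ player 2 wins against $\mathrm{MP}(c_{\beta,\mu})$ from some vertex of $G[U]$.*

*Proof.* By Fact 1 there are $\alpha\ge0$, $\lambda\in\Lambda$, a vertex $v\in U$ and a memoryless player-2 strategy $\sigma$ with the following property. Every simple cycle $C$ of $G[U]$ reachable from $v$ under $\sigma$ satisfies
$$\alpha\cdot h(C)\le b_C,\qquad\text{where } b_C=-\lambda\cdot\bar w(C)-(\theta+3\eta)|C| . \tag{3}$$
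Note that $|b_C|\le3n$.

Suppose that $d\ge1$. Keep $\lambda$ fixed and regard (3), together with $\alpha\ge0$, as a system in $\alpha$. It defines a non-empty polyhedron that contains no line, so we may take $\alpha$ to be a vertex. Then $\alpha$ solves a non-singular $d\times d$ system. Its coefficients are integers of absolute value at most $nW$, and its right-hand sides have absolute value at most $3n$. By Cramer's rule,
$$\alpha_i\le d!\cdot3n\,(nW)^{d-1}\le 3Q/(dW).$$
Rounding each coordinate down to a multiple of $\eta/(dW)$ gives $\beta\in\mathcal A$ with $|(\beta-\alpha)\cdot h(e)|\le\eta$ for all $e$. For $d=0$ this inequality is trivial.

Choose $\mu\in\mathcal L$ satisfying (2). Since $\lceil x\rceil<x+1$, every edge satisfies
$$\eta\,c_{\beta,\mu}(e)<\alpha\cdot h(e)+\lambda\cdot\bar w(e)+\theta+3\eta .$$
By (3), every simple cycle reachable from $v$ under $\sigma$ is negative for $c_{\beta,\mu}$. Hence $\sigma$ wins from $v$. ∎

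**Algorithm.** Given $\theta$ and $\eta$, start with $U=V$. Go through the pairs $(\beta,\mu)\in\mathcal A\times\mathcal L$ and solve $\mathrm{MP}(c_{\beta,\mu})$ on $G[U]$. If player 2 wins somewhere, replace $U$ by the winning region of player 1, which is again closed, and start a new round. When no pair removes a vertex, return $U$. We denote the result by $U_\theta$.

**Lemma 5.** *The set $U_\theta$ is $(\theta+3\eta)$-safe, and*
$$\{v:D(v)\le\theta\}\ \subseteq\ U_\theta\ \subseteq\ \{v:D(v)\le\theta+3\eta\}.$$

*Proof.* Safety follows from Lemma 4, and the second inclusion then follows from Lemma 2. For the first inclusion we show, by induction on the rounds, that player 2 can ensure $\mathrm{Def}\ge\theta+\eta/n$ from every removed vertex.

Let $v$ be removed from the current set $U$ by the pair $(\beta,\mu)$. Player 2 follows his memoryless strategy from Fact 1 for $c_{\beta,\mu}$ in $G[U]$. If the play leaves $U$, it reaches a vertex removed earlier, and he switches to the strategy given by induction.

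Otherwise, each simple cycle in the decomposition of the play $\pi$ has $c_{\beta,\mu}$-weight at most $-1$. As the weights were rounded upwards,
$$\limsup_t \mathrm{Avg}_t(\beta\cdot h+\mu\cdot\bar w+\theta,\pi)\le-\eta/n .$$
If $\pi$ violates $\mathrm{MP}(h)$, its deficit is infinite. If $\pi$ satisfies $\mathrm{MP}(h)$, then $\beta\ge0$ gives $\limsup_t\mu\cdot\mathrm{Avg}_t(\bar w,\pi)\le-\theta-\eta/n$. Since $\mu\in\Lambda$, we get $\mathrm{Def}(\pi)\ge\theta+\eta/n$. ∎

**Complexity.** We count arithmetic operations, and $\theta$ will always be a multiple of $\eta$. All numbers have polynomial bit length.

For $p=2$ we have $\Pi_\Lambda(z)=z^+/\max(1,\|z^+\|_2)$, and $R^2$ is an integer. So $\mu\cdot\bar w(e)$ has the form $a/\sqrt b$ with $a,b$ rational. Hence $c_{\beta,\mu}(e)$ is found exactly by binary search, with comparisons done by squaring. For $p=\infty$ all quantities are rational.

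Generating a pair, computing its weights and applying Fact 1 takes $O(m(n+k)Q/\eta^2)$ operations. There are at most $n+1$ rounds. Thus computing $U_\theta$ takes
$$O\big(nm(n+k)\,Q^{d+1}\,4^d\,\eta^{-d-2}\,|\mathcal L|\big) \tag{4}$$
operations, and we arrive at the main result.

**Theorem 1.** *Let $p\in\{2,\infty\}$ and let $\epsilon\in(0,1]$ be rational. Consider a game with $n$ vertices, $m$ edges, $d$ hard dimensions with maximal absolute weight at most $W$, and $k$ soft dimensions with weights in binary. A deterministic algorithm computes:*

1. *the exact winning region of player 1 for the hard objective;*
2. *for each vertex $v$ of this region, a number within $\epsilon$ of $D_p(v)$; and*
3. *provided that the game has $p$-margin $\epsilon$, her exact winning region for all $d+k$ dimensions.*

*It uses $O\big(nm(n+k)\,(dnW)^{d^2+d}\,(16/\epsilon)^{d+3}\,H_p\big)$ arithmetic operations on numbers of polynomial bit length, where $0^0=1$ and*
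$$H_2=m^{16/\epsilon^2},\qquad H_\infty=\min\Big\{m^{O(\epsilon^{-2}\log(2+k/\log m))},\ (28/\epsilon)^{k-1}\Big\}.$$

*Proof.* Let $1/\eta=\lfloor3/\epsilon\rfloor+1$. Then $3\eta<\epsilon$ and $4\le1/\eta\le4/\epsilon$. Compute $U_\theta$ for the $2/\eta+1$ multiples $\theta$ of $\eta$ in $[-1,1]$. The cost follows from (4) and Lemma 3. We derive the three items from Lemma 5.

(1) Player 1 wins $\mathrm{MP}(h)$ from $v$ if and only if $D(v)$ is finite, and in that case $D(v)\le1$. So her region is $U_1$.

(2) For $v\in U_1$, output the least $\theta$ with $v\in U_\theta$. It satisfies $D(v)-3\eta\le\theta\le D(v)+\eta$.

(3) If she wins $\mathrm{MP}(h,w)$ from $v$, then $D(v)\le0$ and $v\in U_0$. Otherwise $D(v)\ge\epsilon>3\eta$, so $v\notin U_0$. ∎

**Remark 1.** Taking $k=1$, $w=0$, $p=\infty$ and $\epsilon=1$ gives the bound $O(16^d n^2m\,(dnW)^{d^2+d})$, which is within (1). At the other extreme, for $d=0$ and $p=\infty$, the approximation problem is fixed parameter tractable in $k$ and $1/\epsilon$.

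### 2.2 Exact algorithm for perturbed weights

Item 3 of Theorem 1 needs a promise on the margin. We now give an algorithm that needs no promise and is fast after a random perturbation.

**Corollary 1.** *There is a deterministic algorithm that computes the exact winning region of every $k$-dimensional mean-payoff game and has the following property. Let $0<\delta<1$, and let $w=w_0+\xi$, where $w_0:E\to\{-W,\dots,W\}^k$ is arbitrary. Suppose that the entries of $\xi$ are independent and uniform in $\{-\Delta,\dots,\Delta\}$, with $nmk/\delta\le\Delta\le W$. Then, with probability at least $1-\delta$, the number of arithmetic operations is*
$$O\Big(nm(n+k)\Big(\frac{168\,nmkW}{\delta\Delta}\Big)^{k+1}\Big).$$

*Proof.* Treat all dimensions as soft and take $p=\infty$. For $\eta=1/4,1/8,\dots$, compute $U_{-3\eta}$ and $U_0$, and stop when they coincide. By Lemmas 2 and 5, the winning region lies between these two sets, so the answer is correct. To guarantee termination, interleave this procedure with the algorithm that treats all dimensions as hard.

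By Lemma 5, the two sets coincide as soon as $3\eta<\min_v|D(v)|$. If this minimum is at least $\gamma$, the procedure stops with $\eta\ge\gamma/6$. By (4) and Lemma 3 it then uses $O(nm(n+k)(42/\gamma)^{k+1})$ operations.

Let $F_v(w)=R\cdot D(v)$ be the unnormalized deficit. Adding an integer $t$ to all entries of $w$ lowers $F_v$ by $t$. Hence, for $t\ge1$,
$$\Pr[-t<F_v(w)\le t]=\Pr[F_v(w+t)\le0]-\Pr[F_v(w-t)\le0]\le mkt/\Delta .$$
The last step holds because the laws of corresponding entries of $w+t$ and $w-t$ have total variation distance at most $t/\Delta$.

Take $t=\lfloor\delta\Delta/(nmk)\rfloor\ge\delta\Delta/(2nmk)$. With probability at least $1-\delta$, all vertices have $|F_v|\ge t$. Since $R\le2W$, we may then take $\gamma=\delta\Delta/(4nmkW)$. ∎

## 3 Hardness for Games with Constant Margin

In this section we show that, under ETH, the exponents of $m$ in Lemma 3 are of the right order for every algorithm. Throughout, $d=0$. ETH [17] states that for some $\rho>0$ no deterministic algorithm decides 3SAT on $\nu$ variables in time $O(2^{\rho\nu})$.

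**Key obstacles and overview of the solution.** We want a separating hyperplane to encode a satisfying assignment. To match Theorem 1, it must hold about $\gamma^{-2}\cdot\log m\cdot\log(k/\log m)$ bits. There are three obstacles.

(a) Dividing the mass of $\lambda$ among $L$ independent choices gives margin $1/L$, whereas we need $1/\sqrt L$. We instead superpose the choices on almost orthogonal sign vectors (Lemma 6).

(b) The capacity must grow with $k$ without loss of margin. We store $b$ superpositions in the means of $b$ independent signs, which multiplies the dimension by $2^b$.

(c) Every vector $\lambda$, and not only the intended ones, must describe a consistent assignment. We let player 1 test both that a claimed choice is present and that each alternative is absent.

We use almost 4-wise independent sample spaces.

**Fact 2** ([22]; see also [3]). *For $N\ge2$ and $0<\delta\le1/2$, one can construct in time $(N/\delta)^{O(1)}$ a set $\Omega$ of size at most $\delta^{-O(1)}\log N$ and $N$ functions $\Omega\to\{-1,1\}$ with the following property. Every product of between one and four of the functions, with distinct indices, has mean in $[-\delta,\delta]$ under the uniform distribution on $\Omega$.*

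*Notations.* Fix positive integers $\ell,b,r$. Let $L=\ell^2$ and $I=\{1,\dots,L\}\times\{0,1\}^r$. Apply Fact 2 with $N=|I|$ and $\delta=(16L)^{-2}$, obtaining functions $(\chi_q)_{q\in I}$. Expectations are over a uniform $\omega\in\Omega$.

**Lemma 6.** *For every $S\subseteq I$ with $|S|=L$ there is $z:\Omega\to[-1,1]$ such that $\mathbb E[z\chi_q]\ge\frac3{10\ell}$ for $q\in S$ and $\mathbb E[z\chi_q]\le\frac1{10\ell}$ for $q\notin S$.*

*Proof.* Let $\kappa=1/(10\ell)$. Put $s_q=1$ for $q\in S$ and $s_q=-1$ otherwise. We need $s_q(\mathbb E[z\chi_q]-2\kappa)\ge\kappa$ for all $q$. By the minimax theorem it suffices to satisfy, for each probability vector $u$ on $I$, the $u$-average of these inequalities.

Let $X=\sum_qu_qs_q\chi_q$ and $a=\sum_{q\in S}u_q$, and take $z=\operatorname{sign}X$. Since $\sum_qu_qs_q=2a-1$, the averaged inequality reads
$$\mathbb E|X|\ge\kappa(4a-1).$$
This is trivial for $a\le1/4$. For $a>1/4$ we follow the fourth-moment proof of Khintchine's inequality. Let $M=\sum_qu_q^2$. By Cauchy–Schwarz, $M\ge a^2/L>1/(16L)$. Hence $\delta\le M^2$ and $\delta\le M/16$.

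Expand $X^2$ and $X^4$. The terms in which every index occurs an even number of times contribute $M$ and at most $3M^2$, respectively. Since $\sum_qu_q=1$, the remaining terms contribute at most $\delta$ in absolute value to each expectation. Thus $\mathbb EX^2\ge\frac{15}{16}M$ and $\mathbb EX^4\le4M^2$. By Hölder's inequality,
$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac25\sqrt M\ge\frac{2a}{5\ell}=4a\kappa ,$$
which suffices. ∎

**The reduction.** Let $\psi$ be a non-empty 3CNF formula on $bLr$ variables, without repeated or empty clauses. Divide the variables into blocks of $r$ variables, indexed by $B=(j,i)\in\{1,\dots,b\}\times\{1,\dots,L\}$. A *claim* is a pair $(B,y)$, where $y\in\{0,1\}^r$ is an assignment to block $B$.

The dimensions are the pairs $(\omega,x)\in\Omega\times\{-1,1\}^b$, so $k=2^b|\Omega|$. For $B=(j,i)$ define $a_{B,y}\in\mathbb Z^k$ by
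$$a_{B,y}(\omega,x)=5\ell\,x_j\,\chi_{(i,y)}(\omega)-1 .$$
The game has four layers.

- At the *root*, player 1 chooses a clause.
- At a *clause*, player 2 chooses a claim $(B,y)$ such that $y$ satisfies a literal of the clause.
- At a *claim* $(B,y)$, player 1 moves either to the test vertex $\mathsf{Yes}(B,y)$ or to a test vertex $\mathsf{No}(B,y')$ with $y'\ne y$.
- Each *test vertex* has a single edge, which leads to the root. Its weight is $-a_{B,y}$ from $\mathsf{Yes}(B,y)$ and $+a_{B,y}$ from $\mathsf{No}(B,y)$.

All other edges have weight zero. The game has $O((bLr)^3\,4^r)$ edges, and its weights are at most $6\ell$ in absolute value.

**Lemma 7.** *If $\psi$ is unsatisfiable, then player 1 wins $\mathrm{MP}(w)$ from every vertex.*

*Proof.* Fix $\lambda\in\Lambda$. Call a claim $(B,y)$ *upheld* if $\lambda\cdot a_{B,y}>0$ and $\lambda\cdot a_{B,y'}<0$ for all $y'\ne y$. Each block has at most one upheld claim, so some assignment agrees with all upheld claims. This assignment falsifies some clause. No claim available at that clause is upheld.

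Player 1 always chooses this clause. After each reply she can move to a test whose edge is non-negative for $\lambda\cdot w$. Every play reaches the root, so she wins $\mathrm{MP}(\lambda\cdot\bar w)$ from every vertex. Thus $V$ is $0$-safe, and Lemma 2 applies. ∎

**Lemma 8.** *If $\psi$ is satisfiable, then every vertex $v$ has $D_\infty(v)\ge\frac1{48\ell}$ and $D_2(v)\ge\frac{2^{-b/2}}{48\ell}$.*

*Proof.* Let $(y_B)_B$ be a satisfying assignment. For each $j$, apply Lemma 6 to $S_j=\{(i,y_{(j,i)}):1\le i\le L\}$ to obtain $z_j$. Define the probability vector
$$\lambda(\omega,x)=\frac1{|\Omega|}\prod_{j=1}^b\frac{1+x_jz_j(\omega)}2 .$$
Under $\lambda$ the point $\omega$ is uniform, and given $\omega$ the sign $x_j$ has mean $z_j(\omega)$. Hence, for $B=(j,i)$,
$$\lambda\cdot a_{B,y}=5\ell\,\mathbb E[z_j\chi_{(i,y)}]-1 .$$
This is at least $1/2$ if $y=y_B$, and at most $-1/2$ otherwise.

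At each clause, player 2 chooses a claim of the form $(B,y_B)$. Every test then available to player 1 has weight at most $-1/2$ for $\lambda\cdot w$. A return to the root takes four steps, so every resulting play $\pi$ satisfies $\limsup_t\lambda\cdot\mathrm{Avg}_t(w,\pi)\le-1/8$.

For $p=\infty$ we have $\lambda\in\Lambda_\infty$ and $R\le6\ell$, which gives the first bound. For $p=2$ we have $R\le6\ell\sqrt k$ and $\|\lambda\|_2^2\le\|\lambda\|_\infty\le1/|\Omega|=2^b/k$. So $\sqrt{k/2^b}\,\lambda\in\Lambda_2$, which gives the second bound. ∎

The parameter $b$ controls the dimension. Call a function $g$ on the positive integers *regular* if $g(1)=1$, $g(t)\le g(t+1)\le g(t)+1$ for all $t$, and $g(t)$ is computable in time $2^{O(t)}$ with exponent at most $t$ for large $t$. The constant $1$, the identity and $1+\lfloor\log t\rfloor$ are examples.

**Theorem 2.** *Assume ETH. There are constants $c,\gamma_0>0$ such that for every fixed $\gamma\in(0,\gamma_0]$ there is a constant $A$ with the following properties. Consider games without hard dimensions whose weights are at most $A$ in absolute value and whose number $m$ of edges is a power of two.*

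1. *No deterministic algorithm decides the winner in time $O(m^{c/\gamma^2})$ on all such games with $2$-margin $\gamma$ and $k\le A\log m$.*
2. *For every regular $g$, no deterministic algorithm decides the winner in time $O(m^{c\,g(\log m)/\gamma^2})$ on all such games with $\infty$-margin $\gamma$ and $k\le A\,2^{g(\log m)}\log m$.*

*Proof.* We prove both items together, taking $g\equiv1$ for the first. Let $\gamma_0\le1/68$ and $\ell=\lfloor1/(68\gamma)\rfloor$. Then $\ell\ge1/(136\gamma)$.

Put $\nu(t)=\ell^2g(t)\lfloor t/3\rfloor$. Given a formula on $\nu$ variables, with $\nu$ large, let $t$ be least such that $\nu(t)\ge\nu$. Set $b=g(t)\le t$ and $r=\lfloor t/3\rfloor$. We have $\nu(t)\le4\nu(t-1)<4\nu$ and $t\le4r$. Therefore
$$\ell^2\,t\,g(t)\le16\nu . \tag{5}$$

Add unused variables and apply the reduction. For large $t$ the game has at most $2^t$ edges. Make $m=2^t$ by adding vertices with a single zero edge to the root; this does not affect Lemmas 7 and 8. For a constant $A$ depending only on $\gamma$, the weights are at most $A$ and $k\le A\,2^{g(t)}t$.

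By Lemmas 7 and 8, player 1 wins if and only if the formula is unsatisfiable. The game has $\infty$-margin $\gamma$. For $b=1$ it also has $2$-margin $\gamma$, because $48\sqrt2<68$.

For large $t$ the construction takes time at most $2^{c_0t}$, where $c_0$ is an absolute constant. By (5) this is at most $2^{16c_0\nu/\ell^2}$. Again by (5), an algorithm as in the statement would solve the game in time
$$O\big(2^{c\,t\,g(t)/\gamma^2}\big)\le O\big(2^{16\cdot136^2\,c\,\nu}\big).$$
Choose $c=\rho/(16\cdot136^2)$, and choose $\gamma_0$ so small that $16c_0/\ell^2\le\rho$. Then 3SAT is decided in time $O(2^{\rho\nu})$, contradicting ETH. ∎

**Remark 2.** On the games of item 1, Theorem 1 runs in time $m^{O(1/\gamma^2)}$. On those of item 2 it runs in time $m^{O((g(\log m)+\log A)/\gamma^2)}$. So the exponents agree up to an absolute constant in item 1, and they do so for large $m$ in item 2 whenever $g$ is unbounded. For $g(t)=t$ the lower bound is $m^{c\log m/\gamma^2}$, with $k=O(m\log m)$. An approximation of $D_p$ within $\epsilon$ decides games of margin $3\epsilon$, so the lower bounds also hold for approximation.

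**Concluding remarks.** We extended the polynomial-time theorem of Chatterjee and Velner to games with any number of additional objectives that are met up to a fixed additive tolerance. The running time remains polynomial for Euclidean error and is quasi-polynomial for error in the worst dimension. Under ETH, and for small fixed tolerance, both exponents are optimal up to constant factors. The tolerance, or the promise of a margin, cannot be dropped from the polynomial bound unless P = NP, since the exact problem in unbounded dimension is coNP-complete [23].
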